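# Codes with a Space: Optimal in Quadratic Time, and within o(1) of Optimal in Linear Time for Sorted Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prefix-free codes over $k\ge 2$ letters and a *space*, which is allowed only as the last symbol of a codeword. For a source with $n$ sorted probabilities, Bruno and Vaccaro constructed in linear time such a code whose average length is within one of the minimum, and asked for an efficient exact algorithm. We give one that uses $O(n+n^2/k^2)$ arithmetic operations. With $O(n)$ operations, we reduce their additive error from one to $O(\log^3 n/\sqrt n)$, uniformly in $k$. We also show that, for any fixed $k$, an exact linear-time algorithm would solve the decision version of $(\min,+)$-convolution, for $N$ polynomially bounded integers, in time $N^{3/2+o(1)}$. Finally, for sources whose entropy exceeds an explicit threshold depending on $k$, we determine the best continuous lower bound on the average length in terms of the entropy.

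## 1. Introduction

A reader finds the end of a written word by looking for the blank that follows it. Jaynes [1] brought this device into Information Theory by studying codes in which one symbol is reserved for marking word boundaries. Bruno and Vaccaro [2] considered *prefix codes ending with a space*, in which the reserved symbol may close a codeword but is not required to. By appending spaces to some words of an optimal one-to-one code, they obtained in linear time a code whose average length exceeds the minimum by at most one, together with entropic bounds on that minimum. They left open the efficient construction of optimal codes. They remarked that Huffman's method does not seem to adapt, and suggested dynamic programming. We know of no later improvement of their guarantee.

Related constraints have a longer history. Golin and Rote [3] built code trees level by level to handle unequal letter costs. Chan and Golin [4] used this approach for binary codewords ending with a one, and Golin, Xu and Yu [5] accelerated it by means of running minima. Our exact algorithm adapts their method. Golin, Mathieu and Young [6] gave an approximation scheme for unequal letter costs that takes linear time, after sorting, for each fixed relative error.

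In this paper, we first answer the question of [2], with an exact algorithm that takes time $O(n+n^2/k^2)$ on $n$ sorted probabilities. We then show that an additive error $\varepsilon$ can be guaranteed in time $O(n+\varepsilon^{-2}\log^6n)$. Thus, in the same linear time as [2], the error drops from one to $O(\log^3n/\sqrt n)$. Next, we identify an obstacle to an exact algorithm as fast as Huffman's: for every fixed $k$, the problem contains large instances of $(\min,+)$-convolution. Lastly, we sharpen the entropic lower bound of [2, Theorem 1] for sources of sufficiently large entropy.

Section 2 describes codes by their level profiles and derives the exact algorithm. Section 3 contains the linear-time construction, Section 4 the reduction from convolution, and Section 5 the entropic bound.

## 2. Relations between Level Profiles and Prefix Codes Ending with a Space

Let $S=\{s_1,\dots,s_n\}$ be a source with probabilities $p_1\ge\dots\ge p_n>0$, and let $\Sigma=\{0,\dots,k-1\}$, $k\geq 2$. Following [2], a *code with a space* is an injective map
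$$C:S\to\Sigma^+\cup\Sigma^+\sqcup$$
in which no codeword is a prefix of another. Its average length is $L(C)=\sum_ip_i\ell_i$, where the length $\ell_i$ of $C(s_i)$ includes the space $\sqcup$, if present. We write $L^*$ for the minimum of $L(C)$.

We assume $n>k$, since otherwise single letters are optimal. In Sections 2 and 3, the probabilities are given in sorted order, arithmetic operations have unit cost, and a code is output as a tree. Put
$$m=\lceil n/k\rceil,\qquad T(a)=\sum_{i>a}p_i .$$

A *profile* is a sequence $b=(b_0,b_1,\dots)$ of non-negative integers with sum $m$ such that
$$b_0=1,\qquad b_d\le kb_{d-1}\quad(d\ge1).\tag{1}$$
The term $b_d$ will count the internal nodes at depth $d$ of a code tree. For $d\ge1$, define
$$x_d=b_0+\dots+b_{d-1},\qquad a_d=kx_d-b_d ,$$
and let the *cost* of $b$ be $\Lambda(b)=1+\sum_{d\ge1}T(a_d)$. From (1) we get $a_1\geq 0$ and
$$a_{d+1}-a_d=(k+1)b_d-b_{d+1}\ge b_d,\qquad\text{hence}\qquad a_d\ge x_d-1.\tag{2}$$

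A sequence that satisfies (1) and has sum larger than $m$ can be *cut* to a profile, by replacing each $x_d$ with $\min\{x_d,m\}$. Cutting increases no term $T(a_d)$. Indeed, $a_d$ does not decrease if $x_d<m$, and it becomes $km\ge n$ otherwise.

As an example, take $k=2$ and $n=6$. The two profiles $(1,2)$ and $(1,1,1)$ describe the codes
$$\{0\sqcup,\ 1\sqcup,\ 00,\ 01,\ 10,\ 11\}\qquad\text{and}\qquad\{0,\ 1\sqcup,\ 10,\ 11\sqcup,\ 110,\ 111\},$$
of average lengths $2$ and $1+T(1)+T(3)$. The construction of [2] returns the first code, whatever the probabilities are. Its error therefore tends to one as $p_1\to1$, so a better guarantee requires a different construction.

**Lemma 1.** *We have $L^*=\min_b\Lambda(b)$, the minimum being over all profiles. Given a profile $b$, a code with a space of average length $\Lambda(b)$ can be built in time $O(n)$.*

*Proof.* Given a code $C$, let $b_d$ be the number of words in $\Sigma^d$ that are proper prefixes of codewords. Then (1) holds. Consider the codewords of length at most $d$ and delete their spaces. The resulting words are distinct, because $w$ and $w\sqcup$ cannot both be codewords (this is [2, Lemma 3]).

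Each of these words is one of the $kx_d$ one-letter extensions of a proper prefix of length less than $d$. None is among the $b_d$ proper prefixes of length $d$, since a resulting word of length $d$ is itself a codeword. Hence at most $a_d$ codewords have length at most $d$, and
$$L(C)=\sum_{d\ge0}\ \sum_{i:\ell_i>d}p_i\ \ge\ 1+\sum_{d\ge1}T(a_d).$$
Taking $d$ large shows that $k\sum_d b_d\ge n$. After cutting, we have a profile of cost at most $L(C)$.

Conversely, let $b$ be a profile. Let $B_0$ consist of the empty word, and choose $B_d\subseteq B_{d-1}\Sigma$ with $|B_d|=b_d$, which (1) permits. For $d\ge1$, take the words of $B_{d-1}\Sigma\setminus B_d$ and of $B_d\sqcup$. They are the $km\geq n$ leaves of a tree with $O(n)$ nodes. The number of leaves of depth at most $d$ is
$$\sum_{j=1}^d(kb_{j-1}-b_j)+\sum_{j=1}^{d-1}b_j=a_d .$$
Assigning to $s_i$ the $i$-th leaf in breadth-first order gives average length $\Lambda(b)$. ∎

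Let $\{1,m\}\subseteq\Gamma\subseteq\{1,\dots,m\}$. We call $b$ a *$\Gamma$-profile* if $x_d\in\Gamma$ for all $d\ge1$.

**Lemma 2.** *If a $\Gamma$-profile exists, one of minimum cost can be found in time $O(n+|\Gamma|^2)$.*

*Proof.* For $x\le y$ in $\Gamma$, consider the sequences $x=x_d\le x_{d+1}\le\cdots$ in $\Gamma$ that reach $m$, have $x_{d+1}\le y$, and satisfy $b_j\le kb_{j-1}$ for $j>d$. Let $V(x,y)$ be the minimum of $\sum_{j\ge d}T(a_j)$ over them. This value does not depend on $d$.

We have $V(m,m)=0$. For $x<m$ we have $V(x,x)=\infty$, since $b_d=0$ forces all later terms to vanish. Write $[u]$ for the largest element of $\Gamma$ not exceeding $u$. For $x<y$, separating the cases $x_{d+1}<y$ and $x_{d+1}=y$ gives
$$V(x,y)=\min\Big\{V(x,[y-1]),\ \ T\big((k+1)x-y\big)+V\big(y,[y+k(y-x)]\big)\Big\}.$$
We tabulate $T$ and $[\,\cdot\,]$ in time $O(n)$, noting that $T(a)=1$ for $a\le 0$ and $[u]=m$ for $u\ge m$. We then fill the table by decreasing $x$ and increasing $y$, in constant time per entry. The minimum cost is $1+V(1,[k+1])$, and backtracking yields the profile. ∎

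**Theorem 1.** *For every $k\ge2$ and $n$ sorted probabilities, an optimal code with a space can be constructed in time $O(n+n^2/k^2)$.*

*Proof.* Apply Lemma 2 with $\Gamma=\{1,\dots,m\}$, and then Lemma 1. ∎

## 3. Upper Bounds on the Error Attainable in Linear Time

We now take $\Gamma$ to be a geometric grid, as is customary in approximation schemes. Simply rounding an optimal profile does not work, because (1) may hold with equality on many consecutive levels, and a rounding loss is then multiplied by $k$ on each of them. We therefore mix the optimal profile with a small, rapidly growing sequence that leaves room for rounding on every level.

Let $D=\lceil2\log_2n\rceil$, and let $h\ge4(D+1)$ be an integer. Define $\Gamma_\infty=\{\gamma_1,\gamma_2,\dots\}$ by
$$\gamma_1=1,\qquad\gamma_{i+1}=\gamma_i+\max\{1,\lfloor\gamma_i/h\rfloor\},$$
and put $\Gamma=(\Gamma_\infty\cap[1,m])\cup\{m\}$. The set $\Gamma_\infty$ contains $1,\dots,2h$. From there on, the ratio of consecutive elements lies between $1+1/(2h)$ and $1+1/h$. Hence $|\Gamma|=O(h\log n)$.

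**Lemma 3.** *There is a $\Gamma$-profile of cost at most $L^*+5D^2/h$.*

*Proof.* If $m\le h$, every profile is a $\Gamma$-profile. Assume then that $h<m$, so that $hm\le 2^D$. Let $b$ be an optimal profile, and let $e\ge1$ satisfy $x_e\le h<x_{e+1}$. Put $\eta=4(D+1)/h\le1$ and, for $0\le j<D$,
$$\delta_j=\frac{4b_ek^j}{h},\qquad r_j=(1-\eta)b_{e+j}+(D-j)\delta_j .$$
By direct substitution and by (1),
$$r_0+\delta_0=b_e,\qquad r_j+\delta_j\le kr_{j-1}\quad(1\le j<D).\tag{3}$$

We define a sequence $b'$, with associated values $x'_d$ and $a'_d$. For $d<e$, let $b'_d=b_d$. For $d=e+j$ with $0\le j<D$, let $x'_{d+1}$ be the least element of $\Gamma_\infty$ that is at least $x'_d+r_j$, so that $b'_d\ge r_j$. For $d\ge e+D$, let $b'_d=0$.

Put $c_0=b_e$ and $c_j=kb'_{e+j-1}$ for $j\ge 1$. We prove by induction on $j<D$ that
$$b'_{e+j}\le c_j\qquad\text{and}\qquad b'_{e+j}\le r_j+\delta_j+1.\tag{4}$$
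Let $d=e+j$, $v=x'_d+r_j$ and $u=x'_d+c_j$. The number $u$ is an integer, and $v+\delta_j\le u$ by (3). The induction hypothesis gives $c_i\le b_ek^i$ for $i\le j$, and
$$u\le h+b_e(1+k+\dots+k^j)\le h+2b_ek^j .$$
There are two cases.

1. If $v\le2h$, then $x'_{d+1}=\lceil v\rceil\le\min\{u,v+1\}$.
2. If $v>2h$, then $h<u/2$, and so $u\le4b_ek^j$. The element $\gamma$ that precedes $x'_{d+1}$ in $\Gamma_\infty$ satisfies $2h\le\gamma<v$. Hence $x'_{d+1}\le\gamma+\gamma/h\le v+u/h\le v+\delta_j\le u$.

In both cases (4) follows. Since $b_e\le kb_{e-1}$, the sequence $b'$ satisfies (1). Moreover,
$$b'_{e+D-1}\ge\delta_{D-1}\ge2^{D+1}/h\ge m .$$
Thus $b'$ has sum at least $m$, and $T(a'_d)=0$ for $d\ge e+D$. For $d\le e$ we have $a'_d\ge a_d$. Only the levels $d=e+j$ with $1\le j<D$ can therefore increase the cost.

On such a level, summing the inequalities $b'_{e+i}\ge r_i$ for $i<j$ gives
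$$kx'_d\ge(1-\eta)kx_d+k(D-j+1)\delta_{j-1}=(1-\eta)kx_d+(D-j+1)\delta_j ,$$
while (4) gives $b'_d\le(1-\eta)b_d+(D-j+1)\delta_j+1$. By (2), $a_d\ge x_{e+1}-1\ge h$. It follows that
$$a'_d\ge(1-\eta)a_d-1\ge(1-\eta-1/h)\,a_d .$$
Suppose that $a'_d<a_d$, and set $p_i=0$ for $i>n$. Then $T(a'_d)-T(a_d)$ is the sum of the $a_d-a'_d$ smallest among $p_1,\dots,p_{a_d}$. It is thus at most $(a_d-a'_d)/a_d\le\eta+1/h$. The total increase is at most $(D-1)(4D+5)/h\le5D^2/h$. Cutting $b'$ gives the required $\Gamma$-profile. ∎

**Theorem 2.** *For every $k\ge2$, $n$ sorted probabilities and $0<\varepsilon\le1$, a code with a space of average length at most $L^*+\varepsilon$ can be constructed in time $O(n+\varepsilon^{-2}\log^6n)$. In particular, time $O(n)$ suffices to construct a code $C$ with*
$$L(C)\le L^*+O\!\left(\frac{\log^3n}{\sqrt n}\right).$$
*The implied constants are absolute.*

*Proof.* Take $h=\lceil5D^2/\varepsilon\rceil\ge4(D+1)$, so that $|\Gamma|=O(\varepsilon^{-1}\log^3n)$, and apply Lemmas 1–3. For the second statement, take $\varepsilon=\min\{1,(\log_2n)^3/\sqrt n\}$. ∎

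## 4. Relations between Convolution and Optimal Codes with a Space

In this section $k$ is fixed, constants may depend on it, and $q=k+1$. Sources are given by positive integer weights $w_1\ge\dots\ge w_n$, and we minimize $\sum_iw_i\ell_i$. By Lemma 1, this amounts to minimizing $T(0)+\sum_{d\ge1}T(a_d)$, where now $T(a)=\sum_{i>a}w_i$.

We pass through an intermediate problem. Let $R_t=(k^t-1)/(k-1)$. A *block* of length $t\ge1$ is specified by convex functions $\varphi_0,\dots,\varphi_{t-1}:\mathbb Z\to\mathbb Q\cup\{+\infty\}$, each finite exactly on an interval. Given an integer *input* $y$ and an integer *step* $z$, the block has
$$\text{output}\quad y+R_tz\qquad\text{and cost}\quad\sum_{j=0}^{t-1}\varphi_j\big(ky+(R_j-1)z\big).$$
The first three arguments are $ky-z$, $ky$ and $k(y+z)$. By linear interpolation, a block of length at least $2$ can thus *charge* any convex function of $y$. In particular, it can *confine* $y$ to an interval. A block of length $3$ can also charge any convex function of $y+z$. Functions that we do not specify are zero.

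A *chain* is a sequence of blocks in which each output is the next input. A *solution* is a choice of steps for which the first input and the last output are $0$. Its cost is the sum of the block costs. Integers $\rho_1\ge\rho_2\ge\dots\ge1$ are *radii* for the chain if some solution of minimum, finite cost has $|y|,|z|\le\rho_\nu$ in the $\nu$-th block, for every $\nu$.

**Lemma 4.** *Consider a chain with block lengths $t_\nu$ and radii $\rho_\nu$. Suppose that, in the $\nu$-th block, the finite values of $\varphi_j(u)$ for $|u|\le qk^j\rho_\nu$ are integers of absolute value at most $\Phi$, where $\Phi\ge 1$. Then one can construct an integer $c$ and*
$$n=O\Big(\sum_\nu\rho_\nu k^{t_\nu}\Big)\quad\text{weights of}\quad O\Big(\sum_\nu t_\nu+\log\rho_1+\log\Phi\Big)\quad\text{bits}$$
*such that the minimum of $\sum_iw_i\ell_i$ equals $c$ plus the optimum of the chain. The construction takes $O(n)$ function evaluations and arithmetic operations.*

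*Proof.* We fix a reference profile, and choose the weights so that cheap deviations from it are solutions of the chain.

*The reference profile.* Let $\kappa=q^2+1$, and let $d_0$ be the least integer with $k^{d_0}\ge\kappa\rho_1$. Put $\bar b_d=k^d$ for $d\le d_0$. The following levels are allotted to the blocks in order, $t_\nu$ to the $\nu$-th block. On level $j=0,\dots,t_\nu-1$ of that block, put $\bar b_d=\kappa\rho_\nu k^j$. Let $E$ be the last level used and $n=k\sum_d\bar b_d$. Then $\bar b$ is a profile, with $\bar a_1=0$ and $\bar a_{E+1}=n$.

Call *tight* the levels $1,\dots,d_0$ and all levels of a block except its first. On tight levels, $\bar b_d=k\bar b_{d-1}$.

If $d$ is level $j$ of the $\nu$-th block, let $\phi_d$ be the function $\varphi_j$ of that block, and let $\omega_d=qk^j\rho_\nu=q\bar b_d/\kappa$. For $1\le d\le d_0$ and $d=E+1$, let $\phi_d=0$ and $\omega_d=0$. Define the integer intervals
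$$J_d=\{\bar a_d+u:\ |u|\le\omega_d,\ \phi_d(u)<\infty\}.$$
If $|y|,|z|\le\rho_\nu$, then
$$|ky+(R_j-1)z|\le(k+k^j)\rho_\nu\le\omega_d ,\tag{5}$$
so no $J_d$ is empty. By (2),
$$\omega_d+\omega_{d+1}\le q^2\bar b_d/\kappa<\bar b_d\le\bar a_{d+1}-\bar a_d .$$
Thus $J_1=\{0\},J_2,\dots,J_{E+1}=\{n\}$ are disjoint and occur in this order.

*The weights.* Let $\lambda_d=1$ on tight levels and $\lambda_d=0$ elsewhere. Define
$$\sigma_{E+1}=3,\qquad\sigma_d=k\sum_{j=d+1}^{E+1}\sigma_j+k\lambda_{d+1}-\lambda_d\quad(1\le d\le E).\tag{6}$$
Then $\sigma_d\ge2\sigma_{d+1}-1\ge\sigma_{d+1}+2$, and $\sigma_1=2^{O(E)}$. With $M=2(E+1)\Phi+1$, put
$$w_a=\begin{cases}M\sigma_d+\phi_d(a-1-\bar a_d)-\phi_d(a-\bar a_d)&\text{if }a-1,a\in J_d,\\ M(\sigma_d-1)&\text{if }\max J_d<a\le\min J_{d+1}.\end{cases}$$
These weights are positive and non-increasing, because $\phi_d$ is convex, $M\ge2\Phi$ and $\sigma_d-1\ge\sigma_{d+1}+1$. Moreover, $w_a\ge M(\sigma_d+1)$ for $a\le\min J_d$, and $w_a\le M(\sigma_d-1)$ for $a>\max J_d$. Hence there is an integer $c_d$ such that
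$$\psi_d(u)=T(\bar a_d+u)+M\sigma_du-c_d$$
equals $\phi_d(u)$ when $\bar a_d+u\in J_d$, and is at least $M-\Phi$ when $\bar a_d+u\in[0,n]\setminus J_d$. Let $c=T(0)+\sum_dc_d$.

*The cost of a profile.* Let $b$ be any profile. For $d\le E$, put $z_d=b_d-\bar b_d$ and $u_d=a_d-\bar a_d$. Put also $z_{E+1}=0$ and $u_{E+1}=kx_{E+1}-n$. Then $z_0=0$ and
$$u_d=k(z_1+\dots+z_{d-1})-z_d\qquad(1\le d\le E+1).$$
Comparing the coefficients of each $z_d$ and using (6), we find
$$-\sum_{d=1}^{E+1}\sigma_du_d=\sum_{d=1}^E\lambda_d(kz_{d-1}-z_d)=\sum_{d\text{ tight}}(kb_{d-1}-b_d).$$
Since $a_{E+1}\le kx_{E+1}$, the cost of $b$ is at least
$$T(0)+\sum_{d=1}^{E+1}T(\bar a_d+u_d)=c+\sum_{d=1}^{E+1}\psi_d(u_d)+M\sum_{d\text{ tight}}(kb_{d-1}-b_d),\tag{7}$$
with equality if $u_{E+1}=0$. All the arguments $\bar a_d+u_d$ lie in $[0,n]$.

Suppose that $\bar a_d+u_d\notin J_d$ for some $d$, or that $b_d<kb_{d-1}$ on some tight level. Then (7) is at least $c+M-(E+1)\Phi>c+(E+1)\Phi$. This exceeds $c$ plus the optimum of the chain.

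Otherwise $z_d=kz_{d-1}$ on all tight levels, so $z_d=0$ for $d\le d_0$. For a block of length $t$ that starts at level $d$, put $y=x_d-\bar x_d$ and $z=z_d$. For $0\le j<t$ we have
$$u_{d+j}=k(y+R_jz)-k^jz=ky+(R_j-1)z,$$
and $x_{d+t}-\bar x_{d+t}=y+R_tz$. As $u_{E+1}=0$, these steps form a solution of the chain, and (7) equals $c$ plus its cost.

Conversely, take an optimal solution within the radii. Put $b_d=\bar b_d+k^jz$ on level $j$ of a block with step $z$, and $b_d=\bar b_d$ elsewhere. The terms are non-negative, and their sum is $n/k$ because the last output is $0$. Condition (1) holds with equality on tight levels. On the first level of the $\nu$-th block,
$$b_d\le(\kappa+1)\rho_\nu\le k(\kappa-1)\rho_\nu\le kb_{d-1}.$$
So $b$ is a profile. By (5) and (7), its cost is $c$ plus the optimum of the chain. ∎

Although all charges are convex, the integrality of the steps lets a sequence of blocks simulate a concave function. The next construction is a variant of the familiar expansion of a parabola into piecewise linear functions at geometrically decreasing scales (see, e.g., [7]).

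**Lemma 5.** *For every $t\ge1$ there is a sequence $\mathcal B_t$ of $O(t)$ blocks of length at most $\max\{t,2\}$, the first of length at least $2$, with the following property. For first input $v$ and last output $0$, the minimum cost is $-v^2$ if $0\le v<R_t$, and $+\infty$ otherwise. A finite minimum is attained with inputs and steps of absolute value at most $R_t$. All finite function values are multiples of $1/(kR_1\cdots R_t)$.*

*Proof.* Let $\mathcal B_1$ be one block of length $2$ that confines its input to $\{0\}$. For $t\ge2$, write $R=R_t$ and $R'=R_{t-1}$, so that $R=kR'+1$.

For each $c\in\{R',2R',\dots,(k-1)R'\}$, take a pair of blocks of length $t$. The first confines its input to $[0,R)$. The second confines its input $y$ to $(c-R,c]$ and charges
$$\frac{2R'}{R}\max\{(R-c)y,\ -cy\}.$$
Place these pairs one after another. Blocks of length $t$ preserve residues modulo $R$. Hence, at finite cost, $0\le v<R$ and every pair receives the input $v$. Within a pair, $y=v$ if $v\le c$, and $y=v-R$ otherwise. The pair therefore costs
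$$\frac{2R'(R-c)}{R}\,v-2R'(v-c)^+,\qquad\text{where }u^+=\max\{u,0\}.$$

Append a block of length $t-1$, which for $t\ge3$ confines its input to $[0,R)$, and then append $\mathcal B_{t-1}$. The input of $\mathcal B_{t-1}$ is forced to be $v'=v\bmod R'$. For $t=2$ this holds without confinement, since $R'=1$. The sequence $\mathcal B_{t-1}$ contributes $-v'^2$.

Writing $v=jR'+v'$, we have $\sum_c(v-c)^+=jv'+R'j(j-1)/2$. This includes the case $j=k$, in which $v'=0$. Consequently,
$$-v^2=-v'^2-2R'\sum_c(v-c)^++R'v'-R'v .$$
The total cost thus differs from $-v^2$ only by terms linear in $v$ and $v'$. We cancel them by linear charges in the first block and in the first block of $\mathcal B_{t-1}$. The new steps can be taken of absolute value at most $k\le R$, and the remaining claims follow by induction. ∎

**Lemma 6.** *Let $F_1,F_2,F_3$ be integer sequences, indexed from $0$, of lengths $N\geq 2$, $K\le\lceil\sqrt N\rceil$ and $N+K-1$. Suppose that their entries lie in $[-W,W]$, $W\geq 1$. In time $N(\log NW)^{O(1)}$ one can construct an integer $c$ and $O(N\log N)$ weights of $O(\log^2N+\log W)$ bits such that the minimum of $\sum_iw_i\ell_i$ equals*
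$$c+\min_{i<N,\ j<K}\big(F_1[i]+F_2[j]+F_3[i+j]\big).$$

*Proof.* Let $\theta=R_3=k^2+k+1$ and $\mu=(k^3+k^2+1)\theta$. Let $r$ and $t$ be the least integers with $2^r\ge\theta N$ and $R_t\ge\theta^2K$. Define functions on $\mathbb Z$ by
$$f_1(\theta i)=F_1[i],\qquad f_2(\theta(\theta-1)j)=F_2[j],\qquad f_3((\theta-1)l)=F_3[l],$$
all other values being $6W$. With $Z=7W$, each function $Zy^2+f_s(y)$ is convex, since the second differences of $f_s$ are at least $-14W$. Put $Q(y)=y(y+1)$. We build a chain in three parts.

**1.** The first part has $r$ blocks of length $1$. For such a block, with input $y$ and output $y'$, the argument of $\varphi_0$ is $u=qy-y'$. With $\xi=y'-2y$, expanding both sides shows that
$$2u(u+k)=(k-1)\big(2q\,Q(y)-Q(y')\big)+q\,\xi(\xi-1).$$
In the $\nu$-th block we take
$$\varphi_0(u)=\frac{Z\mu}{k-1}\,(2q)^{r-\nu}\cdot2u(u+k).$$
The terms in $Q$ telescope, and $\xi(\xi-1)\ge0$ for integer $\xi$. Hence, if this part has output $y$, it costs at least $-Z\mu Q(y)$. For $0\le y<2^r$, equality is attained by the successive outputs $\lfloor y/2^{r-\nu}\rfloor$, for which every $\xi$ is $0$ or $1$.

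**2.** The second part is one block of length $3$, with input $y$, step $z$ and output $v=y+\theta z$. It confines $y$ to $[0,2^r)$ and charges the three convex functions
$$Zk\theta(ky-z)^2,\qquad Zy^2+Z\mu y+f_1(y),\qquad Z(k^2+1)\theta(y+z)^2+f_3(y+z).$$
By the identity
$$k\theta(ky-z)^2+y^2+(k^2+1)\theta(y+z)^2=\mu y^2+(y+\theta z)^2,$$
its cost is $Z\mu Q(y)+Zv^2+f_1(y)+f_3(y+z)$.

**3.** The third part is $\mathcal B_t$ with all costs multiplied by $2Z$, and with the further charge $Zv^2+f_2(v)$ in its first block. Its minimum cost is $-Zv^2+f_2(v)$ for $0\le v<R_t$, and $+\infty$ otherwise.

The polynomial terms cancel. The optimum of the chain is therefore the minimum of
$$f_1(y)+f_2(v)+f_3(y+z)\qquad\text{over}\quad0\le y<2^r,\quad0\le v=y+\theta z<R_t .$$
This sum is at least $4W$ unless $y=\theta i$ and $v=\theta(\theta-1)j$, with $i<N$ and $j<K$. Every such pair is feasible and has $y+z=(\theta-1)(i+j)$. It gives the value $F_1[i]+F_2[j]+F_3[i+j]\le3W$. So the chain has the required optimum.

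We may take radius $2^r+R_t=O(N)$ in the first two parts and $R_t=O(\sqrt N)$ in the third. Then
$$\sum_\nu\rho_\nu k^{t_\nu}=O(rN+tR_t^2)=O(N\log N),\qquad\sum_\nu t_\nu=O(\log^2N).$$
Multiplying all functions by $\Delta=k(k-1)R_1\cdots R_t=2^{O(\log^2N)}$ makes them integral, with $\Phi=W\,2^{O(\log^2N)}$. Lemma 4 now gives integer weights for which the optimum is a known integer plus $\Delta$ times the required minimum.

To remove the factor $\Delta$, we instead leave the functions unscaled and take $Z=7W\Delta$, which preserves convexity and the cancellations above. All terms carrying the factor $Z$ are then integral. The remaining terms come from interpolating $f_1,f_2,f_3$ between multiples of $k$. On each interval between consecutive multiples of $k$, we replace the $k$ equal increments of the interpolated charge by their floor and ceiling, in non-decreasing order and with the same sum. The values at multiples of $k$, which are the only ones a solution uses, do not change. Convexity is kept because the slopes on adjacent intervals differ by at least $(2Z-14W)/k\ge1$. The bound on $\Phi$ is unchanged, and Lemma 4 gives the statement. ∎

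The decision version of convolution, called MaxConv UpperBound in [8], is the following. Given integer sequences $X,Y,U$ of length $N$ with entries in $[-W,W]$, decide whether $X[i]+Y[j]\le U[i+j]$ whenever $i+j<N$.

**Theorem 3.** *Fix $k\ge2$ and $\tau\ge1$. Suppose that an optimal code with a space, or just its cost, can be computed in time $n^\tau B^{O(1)}$ for $n$ sorted integer weights of $B$ bits. Then MaxConv UpperBound can be solved in time $N^{\tau+1/2}(\log NW)^{O(1)}$.*

*Proof.* Extend $U$ by entries equal to $2W$. Split $Y$ into $O(\sqrt N)$ consecutive pieces of length at most $\lceil\sqrt N\rceil$. For the piece starting at $j_0$, apply Lemma 6 with $F_1[i]=-X[i]$, $F_2[j]=-Y[j_0+j]$ and $F_3[l]=U[j_0+l]$. The answer is affirmative exactly when all the resulting minima are non-negative. ∎

**Remark.** Alman and Vassilevska Williams [9] have refuted the hypothesis that $(\min,+)$-convolution needs time $N^{2-o(1)}$. Theorem 3 should therefore not be read as an $n^{3/2-o(1)}$ lower bound. It shows that a near-linear exact algorithm would solve the decision problem, for polynomially bounded entries, in time $N^{3/2+o(1)}$. The exponent in [9] is close to $2$, and we know of no algorithm that approaches $3/2$.

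## 5. Lower Bounds on the Average Length

We return to probabilities. Write $H=-\sum_ip_i\log_kp_i$ and
$$g(t)=(t+1)\log_k(t+1)-t\log_kt ,$$
an increasing function of $t>0$. Theorem 1 of [2] has the form
$$L^*>H-g\big(H+\log_k(k-1)\big)+P,$$
where $P\le1$ is the total probability of a certain set of symbols. For large $H$, we replace $P$ by $1$ and lower the argument of $g$. We use a maximum-entropy argument, as Alon and Orlitsky [10] did for one-to-one codes, but apply it directly to codes with a space.

**Lemma 7.** *If $k/(k+1)\le y<1$, every code with a space satisfies*
$$\sum_i(y/k)^{\ell_i}\le\frac{y^2}{k(1-y)} .$$

*Proof.* Put $x=y/k$ and $G=x/(1-y)\ge1$. We claim that the codewords beginning with a given $w\in\Sigma^+$ contribute at most $x^{|w|}G$. This is clear if there are none, or if $w$ is a codeword. Otherwise, by downward induction on $|w|$, they contribute at most $x^{|w|}(x+kxG)=x^{|w|}G$. Summing over the $k$ words of length one gives the bound $kxG$. ∎

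**Theorem 4.** *Let $\Psi(L)=L-1+g(L-2)$ for $L\ge k+2$. If $H\ge\Psi(k+2)$, then*
$$L^*\ \ge\ \Psi^{-1}(H)\ >\ H+1-g(H-1).$$
*In this range, no continuous lower bound depending only on $H$ and $k$ exceeds $\Psi^{-1}(H)$ at any point.*

*Proof.* Let $L_0=\Psi^{-1}(H)$ and $y=(L_0-2)/(L_0-1)\ge k/(k+1)$. Gibbs' inequality and Lemma 7 give
$$H\le L^*-1-\log_k(1-y)-(L^*-2)\log_ky .$$
The right-hand side is strictly increasing in $L^*$, and equals $\Psi(L_0)=H$ at $L_0$. Hence $L^*\ge L_0$. Also, $L_0=H+1-g(L_0-2)<H+1$, so $g(L_0-2)<g(H-1)$. This proves both inequalities.

For the last claim, fix $L_0\ge k+2$ and the corresponding $y$. Take the codewords $w\sqcup$ with $1\le|w|\le t$, with probabilities proportional to $(y/k)^{|w|}$. The variable $|w|-1$ is a truncated geometric variable. As $t\to\infty$, its mean tends to $L_0-2$ and its entropy to $g(L_0-2)$. Given its length, $w$ is uniform. Thus the entropy of the source tends to $\Psi(L_0)$, while the average length of the code tends to $L_0$. ∎

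## 6. Concluding Remarks

For sorted probabilities, optimal codes with a space can be found in time $O(n+n^2/k^2)$, which settles the problem raised in [2]. Linear time suffices for an additive error of $O(\log^3n/\sqrt n)$. For fixed $k$, removing this error altogether in linear time would give a much faster algorithm for the decision version of $(\min,+)$-convolution than any we know.

Two questions remain. We have not found an exact algorithm running in time $O(n^{2-\delta})$, $\delta>0$, for fixed $k$. We also do not know whether an error $n^{-c}$ is attainable in near-linear time for every constant $c$. Our reduction says nothing about the latter question, because its weights have order $\log^2n$ bits.

## References

1. Jaynes, E.T. Note on unique decipherability. *IRE Trans. Inf. Theory* **1959**, 5, 98–102.
2. Bruno, R.; Vaccaro, U. Entropic bounds on the average length of codes with a space. arXiv:2405.06379, 2024.
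3. Golin, M.J.; Rote, G. A dynamic programming algorithm for constructing optimal prefix-free codes with unequal letter costs. *IEEE Trans. Inf. Theory* **1998**, 44, 1770–1781.
4. Chan, S.-L.; Golin, M.J. A dynamic programming algorithm for constructing optimal "1"-ended binary prefix-free codes. *IEEE Trans. Inf. Theory* **2000**, 46, 1637–1644.
5. Golin, M.J.; Xu, X.; Yu, J. A generic top-down dynamic-programming approach to prefix-free coding. arXiv:0809.4577, 2008.
6. Golin, M.J.; Mathieu, C.; Young, N.E. Huffman coding with letter costs: A linear-time approximation scheme. *SIAM J. Comput.* **2012**, 41; arXiv:cs/0205048.
7. Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Netw.* **2017**, 94, 103–114.
8. Cygan, M.; Mucha, M.; Węgrzycki, K.; Włodarczyk, M. On problems equivalent to (min,+)-convolution. *ACM Trans. Algorithms* **2019**, 15; arXiv:1702.07669.
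9. Alman, J.; Vassilevska Williams, V. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
10. Alon, N.; Orlitsky, A. A lower bound on the expected length of one-to-one codes. *IEEE Trans. Inf. Theory* **1994**, 40, 1670–1672.
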